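\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dd}[1]{\mathrm{#1}}
\newcommand{\st}[1]{\{\mathrm{#1}\}}
\newcommand{\Sdes}{\mathcal{S}_{des}}
\newcommand{\Pdes}{P_{des}}

\title{A Short Proof of the Local Convergence Theorem for Pattern Formation by Robots with Omni-Directional Sensing on the Square Grid: As Stated, Its Hypotheses Cannot Be Met}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coppola, Guo, Gill and de Croon gave four conditions under which a swarm of anonymous, reactive robots can reach a desired pattern from any initial pattern.
In this work, we prove their theorem in a few lines, for every omni-directional sensor layout on the square grid.
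The proof shows that the theorem is vacuous.
Its fourth condition asks that a new neighbor always activate a static robot, unless the robot ends up with neighbors on all sides, and no controller achieves this.
We then restrict that condition to a form that can be met, for robots that sense and move in eight directions.
If the third condition is strengthened to a global relocation property, convergence follows from a short construction.
If it only requires that all safe steps be permitted, convergence fails for a swarm of four robots.
\end{abstract}

\section{Introduction}
A robot that sees only its nearest neighbors cannot tell whether its swarm has formed a given pattern.
It can, however, stay still when its neighborhood looks right, and take a random safe step otherwise.
\citet{coppola2018} proposed this behavior.
Their Theorem~1 states that four conditions make the desired pattern reachable from every initial pattern.
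It is supported by an informal case analysis that follows a moving agent through the swarm.\\

The first contribution of this paper is a complete proof of that theorem which inspects only two local states (Theorem~\ref{thm:main}).
It covers every omni-directional layout on the square grid, including the two on which the original paper focuses, with any action space and any desired states.
It is short because the fourth condition, read as written, is never satisfied.
The theorem is therefore true, but it certifies no swarm.\\

One may suspect a slip of wording that hides a correct theorem.
Our second contribution examines this for the eight-neighbor layout, with the fourth condition weakened so that it can hold.
We give a constructive proof of convergence when the third condition is replaced by a global relocation property, which the original proof tries to deduce from it (Theorem~\ref{thm:relay}).
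We give a counterexample when the third condition is only read as a requirement on the permitted steps (Theorem~\ref{thm:counter}).
Neither result is needed for Theorem~\ref{thm:main}.\\

Sect.~\ref{sec:related} reviews earlier work and Sect.~\ref{sec:problem} fixes the model.
The two proofs are in Sect.~\ref{sec:method} and the counterexample is in Sect.~\ref{sec:counter}.
Sect.~\ref{sec:discussion} discusses their scope, and Sect.~\ref{sec:conclusion} lists what remains open.

\section{Related work and research context}
\label{sec:related}
Properties of a swarm can be verified by model checking its global states, at a cost that grows quickly with the number of robots \citep{dixon2012}.
\citet{coppola2018} sought to avoid this cost by reasoning about local states.
The model used here is theirs, as is the idea that an arriving agent frees a static one, which then takes over.
A journal version followed \citep{coppola2019}.
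We have not checked its wording, and all our statements refer to the 2018 text.
\citet{coppola2021} later gave local checks for other tasks, and noted that these need not detect every livelock.
We know of no independent proof of the theorem.\\

Our constructive argument borrows from modular robotics.
\citet{dumitrescu2006} reconfigure sliding squares by way of a straight line.
\citet{michail2017} use a small seed of mobile modules to release modules that cannot move alone.
Closest to our construction, \citet{akitaya2019} take such helpers from the line being built, and order the modules by $(x+y,x)$.
We use these ideas, but no result of any cited paper.

\section{Problem Definition}
\label{sec:problem}
We work in the discrete setting of \citet[Sect.~4]{coppola2018}, under the following assumptions.
\begin{itemize}
\item[A1:] There are $n\ge2$ agents, on distinct cells of $\mathbb{Z}^2$, and they move one at a time.
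\item[A2:] The sensor layout is \emph{omni-directional}: it is a finite, nonempty set $L\subset\mathbb{Z}^2\setminus\{0\}$ that is invariant under a quarter turn. Cells $u$ and $v$ are \emph{adjacent} if $v-u\in L$.
\end{itemize}
Assumption A2 includes the layouts with four and eight cells (Cases 1 and 2 of the original paper).

\begin{definition}
A \textbf{pattern} is a connected set $P$ of $n$ cells, up to translation.
The \textbf{state} of an agent $x\in P$ is the nonempty set $s=(P-x)\cap L$.
It is \textbf{surrounded} if $s=L$, and \textbf{simplicial} if $s$ is connected and $s\ne L$.
A step $q\in L\setminus s$ is \textbf{safe} if $s\cup\{q\}$ is connected.
\end{definition}

A safe step keeps the swarm connected, because a path through the moving agent can be rerouted through its old neighbors and its new cell.
For the same reason, deleting a simplicial agent leaves a connected set.

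\begin{definition}
A \textbf{controller} specifies a set $\Sdes$ of \textbf{desired} states and, for each state, which safe steps are permitted.
A \textbf{baseline} controller permits all of them.
A state with no permitted step is \textbf{blocked}.
A state is \textbf{static} if it is desired or blocked, and \textbf{active} otherwise.
Only active agents move.
\end{definition}

The graph $G_P$ has the patterns as nodes and the moves as edges.
A pattern is \emph{reachable} from another if $G_P$ has a path to it.
The graph $G_{\mathcal S}$ has the states as nodes, and does not depend on $n$.
Its edges record how a state can change through a step of the agent ($G^1_{\mathcal S}$), through a step of a neighbor ($G^2_{\mathcal S}$), or through an \emph{arrival} $s\to s\cup\{q\}$ with $q\in L\setminus s$ ($G^3_{\mathcal S}$).\\

For a desired pattern $\Pdes$, the original theorem has one standing assumption and four conditions.
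\begin{itemize}
\item[C0:] $\Pdes$ is the one and only pattern whose agents are all static.
\item[C1:] In $G_{\mathcal S}$, every state has a path to every desired state ($\Pdes$ is \emph{achievable}).
\item[C2:] From every pattern, one can reach $\Pdes$ or a pattern with an active simplicial agent.
\item[C3:] According to $G^1_{\mathcal S}$, every active simplicial agent is able to explore all open cells around its neighbors.
\item[C4:] Every arrival at a static agent makes it active, unless the agent is surrounded before or after the arrival.
\end{itemize}
Condition C3 can be made precise in several ways.
Theorem~\ref{thm:main} holds for all of them.

\section{Method Description}
\label{sec:method}

\subsection{Proof of the Original Theorem}
\label{sec:short}
We begin with two states in which no controller can move an agent.

\begin{lemma}
\label{lem:blocked}
Let $a\in L$ have the greatest Euclidean length $r$, and let $b\in L$ be $a$ rotated by a quarter turn.
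Then the states $\{a,-a\}$ and $\{a,-a,b\}$ have no safe step.
\end{lemma}
\begin{proof}
The cells $a$, $-a$ and $b$ are at mutual distance at least $\sqrt2\,r>r$, so no two are adjacent.
In either state, a safe step $q$ must therefore be adjacent to both $a$ and $-a$.
This gives
\[
2|q|^2+2r^2=|q-a|^2+|q+a|^2\le 2r^2 .
\]
Hence $q=0$, which is not in $L$.
\end{proof}

\begin{theorem}[Theorem 1 of \citealp{coppola2018}]
\label{thm:main}
Under A1 and A2, if C0--C4 hold, then $\Pdes$ is reachable from every pattern.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:blocked}, the arrival $\{a,-a\}\to\{a,-a,b\}$ leads from a static state to a static state.
Neither is surrounded, since $-b$ is open.
Thus C4 fails for every controller, and the implication holds vacuously.
\end{proof}

\emph{Note}: Both states lie in the half-plane $v\cdot b\ge0$.
The proof is therefore unchanged if ``surrounded'' is widened to mean that the neighbors lie in no closed half-plane through the agent.

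Nor can C4 be rescued, for a baseline controller with eight cells, by counting only arrivals that some agent can perform.
Place agents at $(-1,-1)$, $(0,0)$, $(1,1)$, $(0,2)$ and $(-1,2)$.
The last one has a safe step to $(-1,1)$, which causes the arrival above at the origin.
If that agent is static, its state is desired.
Adding a neighbor at $(0,3)$ then makes it active, provided C4 holds for desired states, and the step remains safe.

\subsection{Constructive Proof of Convergence under Modified Conditions}
\label{sec:relay}
From here on, the controller is a baseline controller and $L$ consists of the \emph{axial} cells $\dd{N},\dd{E},\dd{S},\dd{W}$ and the \emph{diagonal} cells $\dd{NE},\dd{SE},\dd{SW},\dd{NW}$.
In a simplicial state $s$, every cell of $L\setminus s$ adjacent to $s$ is a safe step, and at least one exists.
A simplicial state is thus active exactly when it is not desired.
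A \emph{diagonal leaf} is a state consisting of one diagonal cell, or an agent in such a state.\\

We strengthen C3 and weaken C4 as follows.
\begin{itemize}
\item[C3$^+$:] If $x$ is active and simplicial in $P$, and $y$ is an open cell adjacent to $P\setminus\{x\}$, then $(P\setminus\{x\})\cup\{y\}$ is reachable from $P$. We call this \emph{sending} $x$ to $y$.
\item[C4$^-$:] C4 holds for those arrivals that start or end in a simplicial state.
\end{itemize}
Condition C3$^+$ expresses the claim, made within the original proof, that an exploring agent can get to every open position of the pattern.
It allows any sequence of moves, by any agents.
Under C4$^-$ every diagonal leaf $\{a\}$ is active, because $\{a,-a\}$ is blocked by Lemma~\ref{lem:blocked}.

\begin{definition}
The \textbf{level} of a cell is $h(u,v)=u+v$. Let $t_j=(j,j)$.
A pattern is \textbf{tailed} if it consists of a \textbf{body} $B$, with $0\in B$ and $h\le0$ on $B$, and a \textbf{tail} $t_1,\dots,t_k$ with $k\ge1$.
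\end{definition}

The only contact between body and tail is between $t_0=0$ and $t_1$.
Hence $B$ is connected, and the \emph{tip} $t_k$ is a diagonal leaf.
The next lemma uses the tip to move an agent of the body whether or not that agent is static.

\begin{lemma}
\label{lem:relay}
Assume C3$^+$ and C4$^-$.
In a tailed pattern, let $z\in B\setminus\{0\}$ have state $s$, and let $q$ be a safe step with $h(z+q)\le0$ and $s\cup\{q\}\ne L$.
Then the tailed pattern obtained by replacing $z$ with $z+q$ is reachable.
\end{lemma}
\begin{proof}
If $z$ is active, it takes the step.
Otherwise, send the tip to $z+q$.
The state of $z$ becomes $s\cup\{q\}$, which is simplicial, and hence active by C4$^-$.
Now send $z$ to the cell that the tip has left.
\end{proof}

\begin{theorem}
\label{thm:relay}
For a baseline controller on the eight-cell layout, if C2, C3$^+$ and C4$^-$ hold, then $\Pdes$ is reachable from every pattern.
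\end{theorem}
\begin{proof}
\emph{Starting a tail.}
By C2, we reach $\Pdes$ or a pattern with an active simplicial agent $x$.
In the second case, put the origin at an agent of greatest level among the others, and send $x$ to $t_1$ unless it is already there.
The pattern is now tailed.

\emph{Emptying the body.}
While $B\ne\{0\}$, we decrease the positive integer $\sum_{z\in B}(1-h(z))$.
If all of $B$ has level $0$, then $B$ is a diagonal segment.
One of its ends is a diagonal leaf other than $0$, and we send it to $t_{k+1}$.
Otherwise, let $z$ be the westernmost agent of least level.
Then $h(z)<0$, and the state of $z$ is contained in $\st{N,NE,E,SE}$, in which $\dd{E}$ is adjacent to the other three cells.
Lemma~\ref{lem:relay} therefore applies in each of the following cases.
\begin{enumerate}
\item If $z+\dd{E}$ is open, move $z$ there. Its level rises.
\item If $z+\dd{E}$ is occupied and $z+\dd{N}$ is open, move $z$ to $z+\dd{N}$. Its level rises.
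\item If both are occupied, move $z$ to $z+\dd{W}$, which is adjacent to $z+\dd{N}$.
This is now its only neighbor, since $z+\dd{NW}$ is open and no other agent lies below level $h(z)$.
It is thus a diagonal leaf, and we send it to $t_{k+1}$.
\end{enumerate}
Each case decreases the sum, so we arrive at $B=\{0\}$.

\emph{Building the pattern.}
Translate $\Pdes$ so that one of its cells of greatest level is $p_0=0$.
List its other cells as $p_1,\dots,p_{n-1}$, each adjacent to an earlier $p_i$.
Send the successive tips to $p_1,\dots,p_{n-1}$.
The pattern is tailed before each of these operations, and equals $\Pdes$ after the last.
\end{proof}

\subsection{The Modified Conditions Can Be Met}
\begin{lemma}
\label{lem:test}
If no diagonal leaf is desired, and no arrival leads from a static state to a desired state, then C4$^-$ holds.
\end{lemma}
\begin{proof}
Let $s$ be static, let $s'=s\cup\{q\}\ne L$, and let $s$ or $s'$ be simplicial.
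As $s'$ is not desired, it suffices to find a safe step for it.
One exists if $s'$ is simplicial.
Otherwise $s$ is simplicial, hence desired, and $q$ is adjacent to no cell of $s$.
Since $s$ is connected and is not a diagonal leaf, it contains an axial cell, say $\dd{N}$.
Then $q\in\st{SW,S,SE}$, so $\dd{E}$ or $\dd{W}$ is adjacent to both $\dd{N}$ and $q$.
That cell is outside $s'$ and is a safe step.
\end{proof}

\paragraph{Example}
Let $\Pdes=\{(0,0),(1,0),(0,1)\}$, and let $\Sdes$ consist of its three states.
All states with one neighbor are active, so Lemma~\ref{lem:test} gives C4$^-$.
Every other pattern of three agents has a simplicial agent and no desired one, which gives C0 and C2.
The cells around two adjacent agents form a cycle of safe steps, and a third agent is static on at most one cell of it.
From an active cell it can reach any other by going one way or the other, which gives C3$^+$.

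\section{Checking whether the weaker fourth condition suffices alone}
\label{sec:counter}
The original proof allows exploration to stop when the agent becomes static or non-simplicial.
Moreover, the only controllers reported to violate C3 are ones that forbid some safe steps of active agents \citep[Sect.~6]{coppola2018}.
This suggests the following reading, which every baseline controller satisfies.
\begin{itemize}
\item[C3$^-$:] An active simplicial agent may step to any open cell in view that is adjacent to one of its neighbors.
\end{itemize}

\begin{theorem}
\label{thm:counter}
Let $n=4$, let $\Pdes=\{(\pm1,0),(0,\pm1)\}$, and let $\Sdes$ consist of the twelve states obtained from
\[
\st{N},\qquad \st{NE,SE},\qquad \st{N,E,S}
\]
by quarter turns.
The baseline controller on the eight-cell layout satisfies C0, C1, C2, C3$^-$ and C4$^-$.
Yet $\Pdes$ is reachable from no other pattern.
\end{theorem}
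\begin{proof}
Both $\Pdes$ and $\Sdes$ have all the symmetries of the square, which we use freely.
No diagonal leaf is desired, and no desired state mixes axial and diagonal cells.

\emph{No move produces $\Pdes$.}
Suppose that the last step ends at $(0,1)$, marked $\circ$ below.
The moving agent had a neighbor among the other three, so it came from a cell marked $\times$.
\[
\begin{array}{ccc}
\times&\circ&\times\\
\bullet&\times&\bullet\\
&\bullet&
\end{array}
\]
Its state there was $\st{S}$ or $\st{W,S,E}$.
Both are desired, so it could not have moved.

\emph{C4$^-$.}
Removing one cell from a desired state leaves the empty set, a diagonal leaf, or a rotation of $\st{N,E}$ or $\st{N,S}$.
The empty set is not a state, and the others are active.
Lemma~\ref{lem:test} applies.

\emph{C0 and C2.}
All agents of $\Pdes$ are in desired states.
It suffices to show that any other pattern has an active simplicial agent, either at once or after one move.
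The adjacency graph of a pattern contains a triangle, or it is a star, a path or a 4-cycle.
\begin{enumerate}
\item \emph{Triangle.}
Take a vertex of the triangle that is not adjacent to the fourth agent, or any vertex if there is none.
It has at least two neighbors, and they are pairwise adjacent.
Its state is simplicial and not desired.
\item \emph{Star.}
Among any three axial cells, two are adjacent.
One of the three leaves is therefore a diagonal leaf.
\item \emph{Path.}
Take an end $x$, with neighbor $z$.
If $x$ is not a diagonal leaf, then by symmetry $x=z+\dd{W}$ and $z$ has state $\st{W,E}$ or $\st{W,NE}$.
So $z$ can step north, after which $x$ is a diagonal leaf.
\item \emph{Cycle.}
Up to symmetry, two opposite agents differ by $(2,0)$, $(2,1)$ or $(2,2)$.
They have two non-adjacent common neighbors.
This is possible only in the first case, and it forces the pattern to be $\Pdes$.
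\end{enumerate}

\emph{C1.}
As $G_{\mathcal S}$ records only local states, the agents out of view can be chosen afresh for each edge.
Put the observing agent at the origin.
Its neighbors can make the following safe steps.
\begin{itemize}
\item A neighbor at $\dd{NE}$ can step to $\dd{E}$ if that cell is open, and out of view to $(2,1)$ otherwise.
Indeed, with no agents out of view, its own state lies between $\st{SW}$ and $\st{W,SW,S}$, so it is simplicial and not desired.
\item A neighbor at $\dd{N}$ can step to $\dd{NE}$ if that cell is open.
Indeed, with one extra agent at $(1,2)$, its own state lies between $\st{NE,S}$ and $\st{NE,SE,S,SW,W}$, so it is not desired and the step east is safe.
\end{itemize}
By symmetry, any neighbor can advance clockwise until the next cell is occupied, and the diagonal one of these two neighbors can then leave.
Repeating this, every state leads to $\st{NE}$.

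The observer now moves.
A step north turns $\st{NE}$ into $\st{E,NE}$ if an agent at $(1,2)$ comes into view.
The active state $\st{E,NE}$ has the following edges, with coordinates taken before the step.
\begin{center}
\begin{tabular}{lll}
Step & Agents out of view & New state\\\hline
$\dd{N}$ & none & $\st{E,SE}$\\
$\dd{SE}$ & $(2,0)$ & $\st{N,NE}$\\
$\dd{SE}$ & none & $\st{N}$\\
$\dd{SE}$ & $(2,-1)$, $(1,-2)$ & $\st{N,E,S}$\\
$\dd{S}$ & $(2,-1)$, $(1,-2)$ & $\st{NE,SE}$
\end{tabular}
\end{center}
By symmetry, the first two rows lead to all eight pairs of consecutive cells around the agent.
The last three rows then lead to all twelve desired states.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Other Readings of the Fourth Condition}
In the example of Theorem~\ref{thm:counter}, an arrival activates a static agent whenever it leaves that agent any safe step.
The example therefore satisfies C4 in full if every blocked state is counted as surrounded.
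Under that reading and C3$^-$, the original statement is false, so widening the exception in this way cannot produce a non-vacuous proof.
The example also locates a gap in the original argument.
The swarm never stops, and each desired state is achievable by itself, but $\Pdes$ has no incoming edge in $G_P$.

\subsection{Scope of the Results}
Theorem~\ref{thm:main} does not address directional sensors, which the original paper mentions as an extension, or other lattices.
Theorem~\ref{thm:relay} needs neither C0 nor C1, but it is not a local test, because C3$^+$ is a condition on $G_P$.
Its proof remains valid if edges are added to $G_P$.
In particular, C3$^+$ holds for every $n$ if active simplicial agents may fly over the swarm to any open cell adjacent to the rest of it.\\

In Theorem~\ref{thm:counter}, eight of the desired states do not occur in $\Pdes$.
The original framework normally reads $\Sdes$ off the pattern, but it also allows any set $\Sdes$ to be paired with any number of agents \citep[Sect.~4.3]{coppola2018}.

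\section{Conclusion and Future Work}
\label{sec:conclusion}
For omni-directional sensing on the square grid, the convergence theorem of \citet{coppola2018} follows, vacuously, from two blocked states.
For baseline controllers with eight neighbors, its fourth condition can be weakened to the satisfiable condition C4$^-$.
Convergence then holds under C2 and C3$^+$, and can fail under C0--C2 and C3$^-$.\\

We have not obtained a satisfiable local criterion for convergence.
Two variants, both assuming C0--C2 and C3$^-$, are neither proved nor refuted here.
The first imposes C4 on all desired states and on no others.
The second assumes C4$^-$ and requires $\Sdes$ to be exactly the set of states of $\Pdes$.

\end{document}
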